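# The Limits of the Mean Reward in Bayesian Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian inverse reinforcement learning chooses an apprentice's policy by planning for the posterior mean reward. Ramachandran and Amir justify this with a theorem asserting that the resulting policy minimizes the expected $\ell_p$ policy loss for every $p$. We show that the assertion fails for every $p>1$, and we determine how much of it can be recovered. On $N$ states, the mean policy is suboptimal by a worst-case factor of $\Theta(N^{1-1/p})$, even for posteriors arising from the uniform prior and the Boltzmann likelihood. Yet its exponent is the best available: unless P = NP, no polynomial-time algorithm finds a stationary policy within a factor $N^{1-1/p-\epsilon}$ of the best one. This holds with two actions and a polynomially long horizon, both for explicitly listed reward distributions and for uniform-prior posteriors. For log-concave reward distributions, the mean policy's worst-case factor falls to $\Theta(\min\{p,\log N\})$.

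## 1 Introduction

The apprenticeship problem of [Ramachandran and Amir, 2007] can be put as follows. **Given** a Markov decision process (MDP) and a distribution over its reward $R$, **find** a stationary policy $\pi$ minimizing

$$L_p(\pi)=E\,\|V^*(R)-V^\pi(R)\|_p .$$

The norm is taken over start states. For $p=1$ the apprentice is judged by its total regret, and for $p=\infty$ by its regret at the state where it does worst.

Theorem 3 of that paper asserts that an optimal policy for $E[R]$, which we call a *mean policy*, solves this problem for all $p$. Its proof correctly shows that a mean policy minimizes the expected regret at every state. Such a policy therefore minimizes the norm of the expected regret. But $L_p$ is the expectation of the norm, and the two can differ when $p>1$.

This raises two questions. How bad can the mean policy be, and can another efficient rule replace it? We answer both.

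1. The worst-case ratio of the mean policy's loss to the optimum lies between $(N-1)^{1-1/p}$ and $N^{1-1/p}$. It remains $\Omega(N^{1-1/p})$ for uniform-prior posteriors, and is $\Theta(\min\{p,\log N\})$ for log-concave distributions.
2. For stationary policies, with the discount factor part of the input, lowering the exponent $1-1/p$ by any constant is NP-hard.

The second statement is our main result. It holds even when the distribution is given as a short list, so the difficulty remains after inference has been done exactly.

Section 2 fixes notation and Section 3 analyzes the mean policy. Section 4 shows how the distributions used in our lower bounds arise as posteriors. Section 5 proves the hardness theorem. Sections 6 and 7 discuss related work and open questions.

## 2 Preliminaries

An MDP is a tuple $(S,A,T,\gamma)$ with $N=|S|$. A reward is a vector $R\in\mathbb R^S$, and $e_s$ denotes the unit vector of state $s$. The value $V^\pi(s,R)=E[\sum_{t\ge0}\gamma^tR(s_t)\mid s_0=s]$ is linear in $R$. We write $V^*$ and $Q^*$ for the optimal value and Q-functions. The *regret vector* is

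$$\ell^\pi(R)=V^*(R)-V^\pi(R)\ge0 .$$

It is unchanged when a constant is added to every reward. For a distribution $P$ with finite mean and $p\in[1,\infty]$, we have $L_p(\pi)=E_P\|\ell^\pi(R)\|_p$.

Policies are stationary and may be randomized. Let $\mathrm{OPT}_p=\min_\pi L_p(\pi)$. Every good policy constructed in our proofs is deterministic, so the theorems also hold with the minimum taken over deterministic policies. In computational statements, $p$ is a fixed rational number or $\infty$.

By linearity of $V^\pi$, a mean policy $\bar\pi$ satisfies

$$E\,\ell^{\bar\pi}(s,R)\le E\,\ell^\pi(s,R)\qquad\text{for all } s,\pi. \tag{1}$$

This is the valid part of the argument of Ramachandran and Amir.

Given a list $O$ of state–action pairs, the *uniform-prior posterior* is the distribution on $[-1,1]^S$ with density proportional to

$$\prod_{(s,a)\in O}\frac{e^{Q^*(s,a,R)}}{\sum_{a'}e^{Q^*(s,a',R)}} .$$

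This is their model with $R_{max}=1$ and confidence parameter 1. The denominators depend on $R$, and we retain them, as in [Bajgar et al., 2024]. The pairs in $O$ need not form a single trajectory.

## 3 The Mean Policy

### 3.1 Arbitrary Distributions

**Theorem 1.** *Every instance satisfies $L_p(\bar\pi)\le N^{1-1/p}\,\mathrm{OPT}_p$. For each $N\ge3$ and $\epsilon>0$, there is a deterministic two-action MDP and a distribution with $L_p(\bar\pi)\ge(1-\epsilon)(N-1)^{1-1/p}\,\mathrm{OPT}_p$ and $L_p(\bar\pi)>0$ for all $p$.*

*Proof.* By (1) and Hölder's inequality, every $\pi$ satisfies

$$L_p(\bar\pi)\le L_1(\bar\pi)\le L_1(\pi)\le N^{1-1/p}L_p(\pi).$$

For the example, place $d=N-1$ states on a cycle and add an absorbing state $o$. One action advances along the cycle and the other moves to $o$. Fix $w>1$. The reward is $-e_s$ with probability $1/(d+w)$ for each cycle state $s$, and $-e_o$ with probability $w/(d+w)$.

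The mean policy always advances. Under $-e_s$, its regret at the predecessor of $s$ is at least $\gamma$. Hence $L_p(\bar\pi)\ge\gamma d/(d+w)$.

The policy that always moves to $o$ has regret only under $-e_o$, where it loses $\gamma/(1-\gamma)$ at $d$ states. The ratio of the two losses is thus at least $(1-\gamma)d^{1-1/p}/w$. Let $\gamma\to0$ and $w\to1$. ∎

For any $p>1$, three states therefore suffice to make the mean policy suboptimal.

### 3.2 Log-Concave Distributions

We use the following consequence of Borell's lemma [Borell, 1974]. There is an absolute constant $C$ such that every linear function $X$ of a log-concave random vector satisfies $(E|X|^r)^{1/r}\le Cr\,E|X|$ for all $r\ge1$.

**Theorem 2.** *Over MDPs with $N$ states and log-concave reward distributions, the worst-case value of $L_p(\bar\pi)/\mathrm{OPT}_p$ is $\Theta(\min\{p,\log N\})$, with constants independent of $p$.*

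*Proof.* Let $N\ge3$ and $r=\min\{p,\ln N\}$, so that $\|v\|_p\le\|v\|_r\le e\|v\|_p$ on $\mathbb R^N$. Fix $\pi$. The vector $X=\ell^{\bar\pi}-\ell^\pi=V^\pi-V^{\bar\pi}$ is linear in $R$, and (1) gives $E|X_s|\le2E\ell^\pi(s)$. Therefore

$$E\|X\|_p\le\Big(\sum_sE|X_s|^r\Big)^{1/r}\le2Cr\|E\ell^\pi\|_r\le2eCr\,L_p(\pi).$$

The triangle inequality gives $L_p(\bar\pi)\le(1+2eCr)L_p(\pi)$.

For the lower bound, let $d=\lfloor N/2\rfloor-1$. Each of the states $s_1,\dots,s_d$ chooses between its own state $u_i$ and a common state $o$. Both lead to an absorbing sink, and any spare state is isolated. Set $R(o)=-2$ and $R(u_i)=-\xi_i$, where the $\xi_i$ are independent exponential variables of mean 1. All other rewards are zero.

Always choosing $o$ has loss at most $2\gamma d^{1/p}$. The mean policy chooses $u_i$, with regret $\gamma(\xi_i-2)_+$ at $s_i$. Put $t=\min\{p,\frac12\ln d\}$. The number of indices with $\xi_i\ge2+t$ is binomial with mean $\mu=de^{-2-t}\ge\sqrt d/e^2$. For large $d$ it exceeds $\mu/2$ with probability at least $1/2$. Thus

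$$L_p(\bar\pi)\ge\tfrac12\gamma t(\mu/2)^{1/p}\ge\gamma t\,d^{1/p}/(4e^3).\qquad∎$$

One application is to an infallible expert whose whole policy is known. The consistent rewards then form a convex cone [Ng and Russell, 2000], so a uniform, Gaussian or Laplace prior gives a log-concave posterior. The upper bound applies even if the apprentice's dynamics differ from the expert's.

## 4 From a Uniform Prior to Rare Penalties

Our polynomial lower bounds use distributions in which one unknown state is penalized. We now show that evidence from the expert can turn the uniform prior into such a distribution.

### 4.1 Penalty MDPs

A *penalty MDP* with parameters $W\ge1$ and $H\ge4$ has two actions and discount $\gamma=1-\lambda$, where $\lambda=1/(WH)$. Its $N_0$ states are of three kinds:

- an absorbing sink $\bot$;
- a nonempty set $U$ of *penalty states*, each of which, under either action, stays put with probability $1-1/W$ and otherwise moves to a fixed other state;
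- *ordinary states*, among which there is no directed cycle.

The expected discounted length of one stay in a penalty state is

$$\omega=\frac1{\lambda+\gamma/W}\in[W/2,\,W].$$

Let $P^0$ be the law of $-e_u$ for $u$ uniform in $U$, and let $L^0_p$ be the loss under $P^0$.

### 4.2 Evidence that Selects One Penalty

**Lemma 1.** *Take a penalty MDP with $N_0$ sufficiently large, $H\le N_0^2$ and $W=N_0^{10}$. In polynomial time one can add $O(N_0)$ two-action states, unreachable from the original ones, and construct a list $O$ whose uniform-prior posterior $P$ has the following properties.*

*(a) Every policy $\pi$, with restriction $\pi_0$ to the original states, satisfies $L_p(\pi)\ge\frac12L_p^0(\pi_0)-O(W/N_0^2)$.*

*(b) Every $\pi_0$ has an extension $\pi$ with $L_p(\pi)\le2L_p^0(\pi_0)+O(W/N_0^2)$.*

*(c) With $c=(\ln2)/\gamma$, every policy and original state satisfy $E_P\,\ell^\pi(s)=c\,E_{P^0}\,\ell^{\pi_0}(s)+O(W/N_0^3)$.*

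*Proof.* Put $\sigma=N_0^5$, so that $W=\sigma^2$. Put $d=|U|$ and $x(s)=R(\bot)-R(s)$. Note that $0.69<c<0.93$.

*Construction.* Add absorbing states $\bot'$ and $\bar u$ for each $u\in U$. Every absorbing state $s$ has $V^*(s)=V^*(\bot)-x(s)/\lambda$. In the transitions below, all unlisted probability goes to $\bot$.

For each $u\in U$, add a state $g_u$. Its first action leads to $\bar u$ with probability $\sigma\lambda$, and its second leads to $\bot'$ with probability $\sigma\lambda/2$. Then

$$V^*(g_u)=V^*(\bot)-x(g_u)-\gamma\sigma\min\{x(\bar u),x(\bot')/2\}.$$

Finally, add the following *probe* states. At each probe, $\Delta$ denotes the Q-value of action 1 minus that of action 2.

| Probe | Action 1 | Action 2 | $\Delta/\gamma$ |
|---|---|---|---|
| scale | $\bot$ | $\bot'$ w.p. $\lambda$ | $x(\bot')$ |
| copy$_u$ | $u$ | $\bar u$ w.p. $\lambda$; a draw from $T(u,\cdot)$ w.p. $\gamma$ | $x(\bar u)-x(u)$ |
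| count | each $\bar u$ w.p. $\lambda/d$ | $\bot'$ w.p. $\lambda/d$ | $\big(x(\bot')-\sum_ux(\bar u)\big)/d$ |
| bit$_u$ | $g_u$ | $\bar u$ w.p. $\gamma\sigma\lambda/2$ | $\gamma\sigma\big(\frac{x(\bar u)}2-\min\{x(\bar u),\frac{x(\bot')}2\}\big)-x(g_u)$ |

The entry for copy$_u$ uses the Bellman equation $V^*(u)-\gamma\sum_{s}T(u,s)V^*(s)=R(u)$.

Let $\kappa=\sigma^3$. The list $O$ contains each action $\kappa$ times at each probe, except that action 1 appears $2\kappa$ times at the scale probe. The likelihood factor of a probe is then largest when $\Delta$ equals its *target*, which is $\ln2$ for the scale probe and 0 for the others.

*Concentration.* Let $G$ be the event that every $\Delta$ is within $\gamma/\sigma$ of its target. After division by its maximum, each probe's factor has the form $e^{-\kappa\nu(\Delta)}$. Here $\nu$ is one of two fixed Lipschitz functions, each with positive second derivative and minimum zero at the target. Outside $G$, the product of the factors is therefore at most $e^{-\Omega(\kappa/\sigma^2)}=e^{-\Omega(\sigma)}$.

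Fix $u_0\in U$. The reward that equals $-c$ on $\{u_0,\bar u_0,\bot'\}$ and zero elsewhere meets every target exactly. Each $\Delta$ is $O(\sigma)$-Lipschitz in the supremum norm. So the product is $e^{-O(1)}$ within distance $1/(\kappa\sigma N)$ of this reward, and that region has prior probability $e^{-O(N_0\log N_0)}$. It follows that $P(G)\ge1-e^{-N_0}$.

*The rewards on $G$.* Since $|x(g_u)|\le2$, the bit probes force each $x(\bar u)$ to lie within $6/\sigma$ of either $0$ or $x(\bot')$. Suppose $k$ of them are near $x(\bot')$. The count probe gives $|(k-1)x(\bot')|\le7d/\sigma$, and the scale probe gives $|x(\bot')-c|\le1/\sigma$. Hence $k=1$. Call the exceptional index $u^*$. The copy probes now give

$$|x(u)-c\,\mathbf 1[u=u^*]|\le8/\sigma\qquad(u\in U).$$

By the table, both the posterior and $G$ are invariant under permutations of the reward triples $(R(u),R(\bar u),R(g_u))$. Thus $u^*$ is uniform given $G$.

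*The regrets on $G$.* On the original states, write $x=c\,e_{u^*}+\zeta$. The error $\zeta$ vanishes at $\bot$. Its absolute value is at most $8/\sigma$ on $U$ and at most 2 on ordinary states.

A trajectory visits ordinary states in runs of length at most $N_0$, separated by stays in penalty states. Each stay multiplies the discount by an independent factor of mean $1-\lambda\omega$. The expected discounted time at ordinary states is therefore at most $N_0/(\lambda\omega)\le2N_0H$. For every policy and original state,

$$|V^\pi(s,\zeta)|\le\frac8{\sigma\lambda}+4N_0H=O(W/N_0^3).$$

Since $R$ and $-x$ differ by a constant, on $G$ we have

$$\ell^\pi(s,R)=c\,\ell^{\pi_0}(s,-e_{u^*})+O(W/N_0^3). \tag{2}$$

Regrets never exceed $2WH$, so the complement of $G$ contributes an exponentially small amount to all expectations. Equation (2) now gives (a) and (c).

For (b), take action 1 at every new state. The regret is at most $\ell^\pi(u,R)+O(1)$ at copy$_u$, and $O(\sigma)$ at every other new state. The norm of the whole regret vector is thus at most twice its norm on the original states, plus $O(N_0\sigma)$. Apply (2). ∎

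**Theorem 3.** *There are arbitrarily large two-action MDPs with uniform-prior posteriors for which $L_p(\bar\pi)=\Omega(N^{1-1/p})\,\mathrm{OPT}_p$ for all $p$.*

*Proof.* Let ordinary states $s_1,\dots,s_d$ each choose between the paths $u_i\to\bot$ and $o\to o'\to\bot$. Take $U=\{u_1,\dots,u_d,o,o'\}$, $H=4$ and $W=N_0^{10}$, and apply Lemma 1.

Under $P^0$, choosing $o$ at $s_i$ has larger expected regret than choosing $u_i$, by $\gamma\omega(1-\lambda\omega)/|U|=\Omega(W/N_0)$. By (1) and part (c), the posterior mean policy chooses every $u_i$. Its $L_p^0$ loss is $d\gamma\omega/|U|=\Omega(W)$. Always choosing $o$ has $L_p^0$ loss at most $2Wd^{1/p}/|U|$. Parts (a) and (b) transfer both bounds to the posterior, and $N=\Theta(d)$. ∎

## 5 Hardness of Apprenticeship Learning

**Theorem 4.** *Fix $p\in(1,\infty]$ and $0<\epsilon<1-1/p$. Unless P = NP, no polynomial-time algorithm always returns a stationary policy with*

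$$L_p(\pi)\le N^{1-1/p-\epsilon}\,\mathrm{OPT}_p .$$

*This holds for two-action MDPs with $1/(1-\gamma)$ polynomial in $N$, in each of the following settings:*

*(i) $P$ is uniform on an explicit list of at most $N$ rewards;*

*(ii) $P$ is the uniform-prior posterior of a given list of observations.*

In the reduction, the apprentice must pass through a sequence of circuits. At the end of each, it either accepts a small risk or pays a toll and starts over. Accepting many different risks is expensive, as in Theorem 1. We arrange that a small set of risks suffices to get through exactly when a given formula is satisfiable.

### 5.1 Max–Average Circuits

A *max–average circuit* has inputs in $[0,1]$ and no constants. Each gate takes the maximum or the average of two earlier nodes, called its children. The output $C(z)$ is monotone in $z$ and satisfies

$$C(a\mathbf 1+a'z)=a+a'C(z)\qquad(a'\ge0). \tag{3}$$

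We write $\mathbf 1_Z$ for the indicator vector of a set $Z$ of inputs. The construction uses the following expander.

**Lemma 2.** *Let $\mathcal E$ be an irreducible polynomial of degree $n$ over $\mathbb F_q$. For $f$ of degree less than $n$ and $y\in\mathbb F_q$, let*

$$\Gamma_y(f)=\big((f^{h^i}\bmod\mathcal E)(y)\big)_{i=0}^{m-1}\in\mathbb F_q^m .$$

*For any set $B$ of at most $h^m$ such polynomials, the number of distinct pairs $(y,\Gamma_y(f))$ with $f\in B$ is at least $(q-(n-1)(h-1)m)\,|B|$.*

*Proof.* See [Guruswami et al., 2009, Theorem 3.3]. ∎

When $q$ and $h$ are powers of two, each $\Gamma_y$ is additive, and $\mathcal E$ can be found in deterministic polynomial time [Shoup, 1990].

Let $\varphi$ be a 3-CNF formula, padded to have $n$ variables and $n$ clauses, with $n$ a power of two. Fix a constant $m$, also a power of two, and set

$$b=4mn,\quad h=b^m,\quad q=b^{m+1},\quad K=h^m=b^{m^2},\quad M_0=q^{m+1}=b^{(m+1)^2}.$$

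**Lemma 3.** *In polynomial time one can build a max–average circuit $C$ with $M_0$ inputs such that:*

- *if $\varphi$ is satisfiable, then $C(\mathbf 1_Z)=1$ for some $Z$ with $|Z|\le b^{m+2}$;*
- *otherwise, $C(\mathbf 1_Z)\le1-b^{-5}$ whenever $|Z|<K$.*

*Proof.* Identify $x\in\mathbb F_2^n$ with the polynomial whose coefficients are its bits. The inputs are $z_{y,w}$ for $(y,w)\in\mathbb F_q\times\mathbb F_q^m$.

Let $F$ be the field of size $2n^2K^4$, which is a power of two. For $r\in F$, define the *fingerprint* $f_r(x)=\sum_ix_ir^{i-1}$. An *attribute* $\psi$ is one of the maps $\Gamma_y$ or one of the coordinate maps $\chi_i(x)=x_i$. Fingerprints and attributes are additive.

*Construction.* For each $r\in F$ we build nodes $X_r(I,v,\psi,w)$ and $Y_r(I,v)$. Here $I$ is a dyadic interval of $[n]$, $v\in F$, and $w$ lies in the codomain of $\psi$. Informally, $X_r$ says that a string supported on $I$ has fingerprint $v$ and attribute value $w$. The node $Y_r$ says that the inputs encode the string with fingerprint $v$.

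For $I=\{i\}$, the node $X_r(I,v,\psi,w)$ is the maximum of all inputs if some $x\in\{0,e_i\}$ has $f_r(x)=v$ and $\psi(x)=w$. Otherwise it is the average of all inputs. For every $I$,

$$Y_r(I,v)=\operatorname*{avg}_{y}\ \max_w\ \operatorname{avg}\{X_r(I,v,\Gamma_y,w),\ z_{y,w}\}.$$

If $I$ has halves $I'$ and $I''$, then

$$X_r(I,v,\psi,w)=\max_{\substack{v'+v''=v\\w'+w''=w}}\operatorname{avg}\big\{Y_r(I',v'),\,Y_r(I'',v''),\,X_r(I',v',\psi,w'),\,X_r(I'',v'',\psi,w'')\big\}.$$

The output is

$$C=\operatorname*{avg}_{r}\ \max_v\ \operatorname*{avg}_{\text{clauses}}\ \max_{\text{literals }(x_i=a)\text{ of the clause}}X_r([n],v,\chi_i,a).$$

All index sets have polynomial size, and the number of terms in every average is a power of two. These expressions therefore give a polynomial-size circuit with binary gates.

*Completeness.* Let $x$ satisfy $\varphi$, and let $x_I$ be $x$ with the coordinates outside $I$ set to zero. Take $Z=\{(y,\Gamma_y(x_I))\}_{y,I}$, which has size at most $2nq\le b^{m+2}$. Induction on $|I|$ gives

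$$X_r(I,f_r(x_I),\psi,\psi(x_I))=Y_r(I,f_r(x_I))=1$$

for all $r$ and $\psi$. Hence the output is 1.

*Soundness.* Let $\varphi$ be unsatisfiable and let $|Z|<K$. Call $x$ *heavy* if $(y,\Gamma_y(x))\in Z$ for more than half of all $y$. There are fewer than $K$ heavy strings. Otherwise $K$ of them would generate at most $|Z|+Kq/2<3Kq/4$ pairs, contradicting Lemma 2 because $nhm=q/4$.

Define sets of strings recursively. Let $B_{\{i\}}=\{0,e_i\}$, let $G_I$ consist of the heavy members of $B_I$, and let $B_I=G_{I'}+G_{I''}$ when $|I|>1$. These sets do not depend on $r$, and $|B_I|\le K^2$.

Two distinct strings share a fingerprint for fewer than $n$ values of $r$. There are fewer than $2n$ intervals, each with at most $K^4/2$ pairs. So for at least half of all $r$, the map $f_r$ is injective on every $B_I$. Fix such an $r$.

Call $X_r(I,v,\psi,w)$ *justified* if some $x\in B_I$ has $f_r(x)=v$ and $\psi(x)=w$. Call $Y_r(I,v)$ justified if some $x\in G_I$ has $f_r(x)=v$. Put $\eta_l=16^{-l}/2$. We claim that, for $|I|=2^l$, every unjustified $X$ node has value at most $1-\eta_l$ and every unjustified $Y$ node has value at most $1-\eta_l/4$. The proof is by induction, in three steps.

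- An unjustified $X$ node at level 0 has value $|Z|/M_0\le1/2$.
- Let $Y_r(I,v)$ be unjustified at level $l$. Either no member of $B_I$ has fingerprint $v$, or exactly one does and it is not heavy. In both cases, at least half of all $y$ have the following property: for every $w$, either $X_r(I,v,\Gamma_y,w)$ is unjustified or $z_{y,w}=0$. Hence $Y_r(I,v)\le1-\eta_l/4$.
- Consider an $X$ node at level $l+1$, and suppose all four nodes in one of its averages are justified. By injectivity, the two nodes for $I'$ have the same witness $x'\in G_{I'}$, and the two for $I''$ have the same witness $x''\in G_{I''}$. Then $x'+x''$ justifies the node. So if the node is unjustified, each of its averages contains an unjustified term, and its value is at most $1-\eta_l/16$.

For each $v$, at most one member of $B_{[n]}$ has fingerprint $v$, and it falsifies some clause. So there is a clause all of whose $X$ nodes are unjustified. Averaging over clauses and over $r$ gives

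$$1-C(\mathbf 1_Z)\ge\frac12\cdot\frac1n\cdot\frac1{2n^4}\ge b^{-5}.\qquad∎$$

This circuit has far more gates than inputs. Composing it with itself removes the imbalance.

**Lemma 4.** *For each fixed $\delta\in(0,1)$, one can build in polynomial time a max–average circuit $C$ with $M\ge n$ inputs, at most $M^{1+\delta}$ nodes and depth at most $M^\delta$, such that:*

- *if $\varphi$ is satisfiable, then $C(\mathbf 1_Z)=1$ for some $Z$ with $|Z|\le M^\delta$;*
- *otherwise, $C(z)\le1-M^{-\delta}/2$ for all $z\in[0,1]^M$ with $\sum_jz_j<M^{1-\delta}/2$.*

*Proof.* Choose $m$ with $(2m+5)/(m+1)^2\le\delta$. Then $b^{m+2}\le M_0^\delta$, $K\ge M_0^{1-\delta}$ and $\rho:=b^{-5}\ge M_0^{-\delta}$.

Let $C_1$ be the circuit of Lemma 3, with $S_1$ nodes. Obtain $C_k$ by feeding the inputs of $C_1$ from $M_0$ copies of $C_{k-1}$ on disjoint inputs. Then $C_k$ has $M=M_0^k$ inputs, at most $S_1M$ nodes and depth at most $kS_1$. Choose a constant $k$ for which $kS_1\le M^\delta$, and let $C=C_k$. The $k$-fold Cartesian power of the set from Lemma 3 proves the first claim.

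Now let $\varphi$ be unsatisfiable. We show by induction that $|Z|<K^k$ implies $C_k(\mathbf 1_Z)\le1-\rho^k$. The copies of $C_{k-1}$ containing at least $K^{k-1}$ members of $Z$ form a set $Z'$ with $|Z'|<K$. By induction, the vector fed to the top circuit is at most $(1-\rho^{k-1})\mathbf 1+\rho^{k-1}\mathbf 1_{Z'}$. Equation (3) and Lemma 3 complete the step.

Finally, given $z$ as in the statement, let $Z=\{j:z_j>1/2\}$. Then $|Z|<M^{1-\delta}\le K^k$ and $z\le\frac12\mathbf 1+\frac12\mathbf 1_Z$. Apply (3) again. ∎

### 5.2 From Circuits to Policies

*Proof of Theorem 4.* Fix a rational $\delta\in(0,\epsilon/10)$. Take the circuit of Lemma 4 and let $D$ be its depth. By padding $\varphi$, we may assume $M$ is large. Set

$$J=2\lceil M^\delta\rceil\log_2M,\qquad H=J(D+2)M.$$

Build a penalty MDP whose ordinary states are the nodes of $J$ copies of the circuit, called *stages*. At a maximum gate, the action selects a child. At an average gate, a fair coin selects it. At input $j$ of stage $t$ there are two actions:

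- *Cross* moves to a penalty state $u_{t,j}$. Its successor is the output node of stage $t+1$, or $\bot$ if $t=J$.
- *Retreat* moves to a common penalty state $o$. Its successor is the output node of stage 1.

Take $W=1$ for setting (i) and $W=N_0^{10}$ for setting (ii). We have $N_0,H\le M^{1+3\delta}$ and $H\le N_0^2$.

Under the reward $-e_u$, a policy can avoid ever entering $u$ from another state. Consequently

$$\ell^\pi(s,-e_u)=\omega\,E\sum_i\gamma^{\tau_i}, \tag{4}$$

where $\tau_1,\tau_2,\dots$ are the times of such entries under $\pi$, starting from $s$.

*Satisfiable formulas.* Take $Z$ from Lemma 4. At maximum gates, choose a child of largest value under $\mathbf 1_Z$. Cross exactly at the inputs in $Z$.

From an output node, this policy visits only circuit nodes of value 1, so it never retreats. From any other state it retreats at most once, before its first crossing. Thus each penalty state is entered at most once, and only $o$ and the $u_{t,j}$ with $j\in Z$ are entered at all. By (4),

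$$L_p^0(\pi)\le\frac W{|U|}(JM^\delta+1)N_0^{1/p}\le\frac W{|U|}M^{1/p+6\delta}. \tag{5}$$

*Unsatisfiable formulas.* We show that every stationary policy satisfies

$$L_p^0(\pi)\ge\frac W{|U|}\cdot\frac{M^{1-\delta}}8. \tag{6}$$

Let $z^t_j$ be its probability of crossing at input $j$ of stage $t$. Under $-e_{u_{t,j}}$, the regret at that input is at least $\gamma\omega z^t_j\ge Wz^t_j/4$. If some stage has $\sum_jz^t_j\ge M^{1-\delta}/2$, summing over these rewards proves (6).

Suppose no stage does. By induction on the circuit, the probability of crossing stage $t$ from its output node is at most $C(z^t)$. Lemma 4 bounds this by $1-M^{-\delta}/2$.

A *round* starts at the output node of stage 1 and ends on returning there or on reaching $\bot$. It reaches $\bot$ with probability at most $(1-M^{-\delta}/2)^J\le1/M$. Its length $\tau$ satisfies $E\tau\le J(D+1+W)\le WH/M$. Therefore

$$\beta:=E\big[\gamma^\tau\mathbf 1\{\text{the round returns}\}\big]\ge1-\frac1M-\lambda E\tau\ge1-\frac2M .$$

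Every returning round enters $o$ before it ends. By (4) and the Markov property, the regret under $-e_o$ at the output node of stage 1 is at least

$$\omega\sum_{i\ge1}\beta^i\ge\frac W2\Big(\frac M2-1\Big)\ge\frac{WM}8 .$$

This proves (6) in the remaining case.

*Conclusion.* Suppose an algorithm achieves the factor $N^{1-1/p-\epsilon}$. In setting (i), run it on this MDP with $P^0$. In setting (ii), run it on the instance from Lemma 1. In both cases $N=O(M^{1+3\delta})$. Let $\pi_0$ be the returned policy, restricted to the penalty MDP.

If $\varphi$ is satisfiable, then (5), together with Lemma 1(a) and (b) in setting (ii), gives

$$L_p^0(\pi_0)=O\Big(\frac W{|U|}M^{1-\epsilon+9\delta}\Big).$$

Since $10\delta<\epsilon$, this is smaller than the bound (6) by a factor that grows with $M$. We can evaluate $L_p^0(\pi_0)$ to within a factor of two in polynomial time by solving $|U|$ linear systems. Doing so decides whether $\varphi$ is satisfiable. ∎

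### 5.3 Horizon and Stationarity

The reduction uses a long horizon. For $p=\infty$ this is necessary, and the dependence on the horizon is also tight in the exponent.

**Theorem 5.** *For $p=\infty$ and explicitly listed distributions, the factor $|A|/(1-\gamma)$ is achievable in polynomial time. For every fixed $\epsilon\in(0,1)$, the factor $(1-\gamma)^{-(1-\epsilon)}$ is not achievable unless P = NP, even with two actions.*

*Proof.* Let $g^\pi(s,R)=\sum_a\pi(a|s)\big(V^*(s,R)-Q^*(s,a,R)\big)$. The Bellman equations give $\ell^\pi=\sum_{t\ge0}(\gamma T^\pi)^tg^\pi$, so

$$\|g^\pi\|_\infty\le\|\ell^\pi\|_\infty\le\|g^\pi\|_\infty/(1-\gamma).$$

Minimizing $E\|g^\pi\|_\infty$ over randomized policies is a linear program. Taking the most probable action at each state of its solution multiplies each entry of $g^\pi$ by at most $|A|$. This gives a deterministic policy with the stated factor.

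For hardness, use the preceding reduction with $W=1$. Its horizon is at most $M^{1+3\delta}$, and the ratio of (6) to (5) is $M^{1-7\delta}/8$. Take $\delta<\epsilon/10$. ∎

Stationarity, which is part of the original definition of a policy, also matters. On our penalty MDPs, an apprentice with memory can retreat at its first input and cross ever afterwards. Its loss is at most $(W/|U|)(J+1)N_0^{1/p}$, whatever the formula. Theorem 4 makes no claim about such apprentices.

## 6 Related Work

The loss $L_p$ and inequality (1) come from [Ramachandran and Amir, 2007]. [Choi and Kim, 2011] argue for the posterior mode in place of the mean. [Brown and Niekum, 2018] bound quantiles of policy loss, and [Brown et al., 2020] optimize its conditional value at risk by linear programming. The latter two works fix an initial distribution, which makes the regret a scalar. The closest hardness result we know is the NP-hardness of exact minimax regret for polytopes of rewards [Xu and Mannor, 2009]. We know of no earlier approximation threshold for $L_p$.

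Section 5.1 borrows from work on minimum satisfying assignments of monotone Boolean circuits; see [Dinur and Safra, 2004] and [Chlamtáč et al., 2023] for that problem. Amplification by self-composition appears in [Alekhnovich et al., 2001]. The use of dispersers to obtain large inapproximability factors is due to [Umans, 1999]. Checking all hash functions in a family, so that some of them isolate the elements of a small solution, is an idea of [Marx, 2013].

A gap for Boolean circuits alone would not suffice here. When OR and AND are replaced by maximum and average, a rejecting circuit can have value exponentially close to 1. Our reduction needs the deficit of order $M^{-\delta}$ in Lemma 4, because every additional stage adds to the loss in (5).

## 7 Conclusions and Future Work

Planning for the mean reward minimizes the $\ell_1$ policy loss. For $p>1$ it is an $N^{1-1/p}$-approximation, and unless P = NP no efficient method for choosing a stationary policy has a better exponent. Both lower bounds persist under the uniform prior, while log-concavity reduces the mean policy's factor to $\Theta(\min\{p,\log N\})$. Two questions remain:

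1. What is the best efficient approximation factor for $1<p<\infty$ when the discount factor is a constant?
2. For log-concave distributions, can an efficient algorithm improve on the order $\min\{p,\log N\}$?
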